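# Throughput Collapse in Feasibility Guaranteed Traffic Merging with Earliest Speed-Matched Admission

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control Barrier Function (CBF) controllers for merging Connected and Automated Vehicles (CAVs) can be designed so that every quadratic program (QP) is feasible. We ask what throughput such a merge sustains. We study the constraints of Xu, Xiao and Cassandras in continuous time, with a concave nominal speed feedback and mild parameter conditions. CAVs hold their speed past the merging point, and queued CAVs enter as early as possible at a speed matched to their predecessor. For Poisson arrivals with any positive rates on the two roads, the throughput then tends to zero almost surely. Every CAV crosses safely, but the speed of the $n$th CAV decays like $1/n$ and the number served by time $t$ grows like $\sqrt t$. We find both constants. For a slow, saturated, alternating stream, a small downstream acceleration $\gamma$ stops the decay at a speed of order $\gamma^{1/3}$. Finally, we give a barrier with larger entry gaps that keeps the feasibility guarantee, restores full speed after finitely many CAVs, and comes arbitrarily close to the capacity of the merge.

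## I. Introduction

A merging controller must keep vehicles apart, and it must serve them as fast as they arrive. For CAVs, the first task has been addressed through decentralized optimal control [2] and through the OCBF method [3], in which a QP tracks an optimal trajectory subject to CBF constraints. Since safe merging is required only at the merging point, it is turned into a CBF by letting the time headway grow along the road.

These QPs can be infeasible under acceleration bounds. Building on [4], Xu, Xiao and Cassandras [1] added one constraint for each CBF and proved that all QPs are then feasible if certain entry conditions hold. Later work uses the same growing headway, or a variant, for event-triggered control [5] and for recovery from unsafe states [6]. These guarantees concern one CAV at a time. Congestion under OCBF control is treated in [7] by a flow controller evaluated in simulation.

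Throughput under microscopic safety constraints has been analyzed for policies that schedule or meter vehicles [8], [9]. CBF-based QPs are also known to create undesirable equilibria [10]. The closest work to ours is the continuum theory of sags and tunnels of Jin [11] and of Wada, Martínez and Jin [12]. There, a time gap that grows along the road, together with bounded acceleration, lowers the discharge flow to a positive stationary value. The merging CBF builds such a time gap into the controller.

This paper determines the long-run behavior of the feasibility guaranteed merge, which to our knowledge has not been studied. We assume a concave nominal law, constant speed after the merging point, and earliest speed-matched admission of queued CAVs. We prove that the throughput is zero for Poisson arrivals with any positive rates on both roads, although no CAV ever stops. The proof shows that one finite pattern of arrivals takes the closed loop from any state into a regime where every change of road lowers the speed. The probabilistic step is analogous to the instability argument for ALOHA [13]. We then construct a barrier for which speeds recover.

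Section II formulates the problem and Section III describes the closed loop. Section IV proves the collapse and examines downstream acceleration. Section V presents the new barrier, and Section VI gives numerical values.

## II. Problem Formulation and Approach

Two single-lane roads of length $L$ form the Control Zone (CZ) and meet at the Merging Point (MP). CAVs are numbered $n=0,1,\dots$ in order of arrival and cross the MP in this order. CAV $n$ arrives at time $A_n$ at a Feasibility Enforcement Zone (FEZ), modeled as a waiting line. It enters the CZ at $t_n^0\ge A_n$ with $x_n=0$, and exits at $t_n^m$ with $x_n=L$ and speed $w_n$. Its dynamics and limits are
$$\dot x_n=v_n,\quad \dot v_n=u_n,\quad 0\le v_n\le V,\quad -a\le u_n\le u_{\max}. \tag{1}$$
Let $m_n$ and $M_n$ be the infimum and supremum of $v_n$ after entry.

We call $n$ a *switch* if its road differs from that of $n-1$. For a switch, $p$ denotes the last earlier CAV from its own road, if any. As in [1], the coordinator retains only the CAVs in the CZ and the last one to have left, so $p$ is taken into account until $p+1$ exits.

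**Constraint 1** (Rear-end safety): If $j$ immediately precedes $n$ on its road, then in the CZ
$$x_j-x_n\ge\varphi v_n+\delta. \tag{2}$$

**Constraint 2** (Safe merging):
$$x_{n-1}(t_n^m)-L\ge\varphi w_n+\delta. \tag{3}$$

Throughout, $\varphi>0$, $\delta>0$, $L>2\delta+\varphi V$ and $c:=\varphi/L$.

**Assumption 1.** Each CAV holds its speed after the MP.

The motion beyond the MP is not specified in [1]. This convention is used for closely spaced CAVs in [2, Assumption 2]. We depart from it in Section IV-D.

Let $N(t)$ be the number of exits by time $t$. The *throughput* is the limit of $N(t)/t$. By (3), $t_n^m-t_{n-1}^m\ge(\varphi w_n+\delta)/w_{n-1}$. Summing and using $y\ge1+\ln y$ gives
$$t_{n+1}^m-t_0^m\ge n(\varphi+\delta/V)+\varphi\ln(w_n/w_0)+\delta/w_n .$$
The sum of the last two terms is bounded below. Hence no controller exceeds the *capacity*
$$\lambda^*=(\varphi+\delta/V)^{-1}. \tag{4}$$

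## III. The Feasibility Guaranteed Controller

We write $x,v,u$ for the variables of CAV $n$. For a leader $j$ and an affine headway $\Phi(x)$, define
$$b=x_j-x-\Phi v-\delta,\qquad \eta=v_j-v-\Phi'v^2+a\Phi. \tag{5}$$
Thus $\eta$ is the value of $\dot b$ under full braking. The CBF constraint $\dot b+kb\ge0$ and the feasibility constraint $\dot\eta+k\eta\ge0$ of [1] are
$$\Phi u\le Y:=v_j-v-\Phi'v^2+kb, \tag{6}$$
$$(1+2\Phi'v)u\le u_j+a\Phi'v+k\eta. \tag{7}$$

The *first leader* of $n$ is $n-1$. Its headway is $\Phi_n(x)=cx$ if $n$ is a switch and $\Phi_n\equiv\varphi$ otherwise, and we put $c_n=\Phi_n'$. A switch also has the *second leader* $p$, with $\Phi\equiv\varphi$. The entry conditions of [1] amount to $b\ge0$ and $\eta\ge0$ for each leader.

**Assumption 2.** The gain satisfies $k\varphi\ge1$. At almost every instant, each CAV in the CZ minimizes $(u-\kappa(v))^2$ subject to (6), (7) and the control bounds. The nominal law $\kappa:\mathbb R\to\mathbb R$ is concave, with $\kappa(0)>0=\kappa(V)$ and $\kappa\le u_{\max}$ on $[0,V]$.

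An example is minimum-time driving with a speed limit CBF, $\kappa(v)=\min\{u_{\max},k(V-v)\}$. When the QP is feasible, $u$ is the smallest of $\kappa(v)$ and the upper bounds given by (6) and (7).

Let $G$ be the inverse of $v\mapsto v+cv^2$ on $[0,\infty)$. Put $G_n=G$ for a switch, and let $G_n$ be the identity otherwise. Since $1/G(w)-1/w=c/(1+cG(w))$, the iterates of $G$ satisfy
$$G^s(w)\sim\frac1{cs}\quad(s\to\infty)\qquad\text{for every }w>0. \tag{8}$$
We call $G_n(v_{n-1})$ the *matched speed*. At this speed a coasting CAV has $\dot b=0$ for its first leader. For a switch, it is also the largest entry speed allowed by $\eta\ge0$.

CAV $n$ cannot enter before $n-1$ reaches $x=\delta$. We call $n$ *queued* if it has arrived by then.

**Assumption 3.** Every CAV enters in finite time, with speed in $(0,V]$, and satisfies the entry conditions. A queued CAV enters at the matched speed, at the first instant when that speed satisfies them.

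CAVs that are not queued may be admitted in any way that meets the first sentence.

**Lemma 1.** Under Assumptions 1–3, every QP is feasible, (1)–(3) hold, and $u_n\ge-kv_n$. Every CAV exits in finite time, and $m_n>0$.

**Proof:** We use induction on $n$ and work on an interval where $v>0$. Feasibility follows as in [1]. Constraints (6) and (7) preserve $b,\eta\ge0$, and at $u=-a$,
$$\dot b+kb=\eta+kb\ge0,\qquad \dot\eta+k\eta=u_j+a+3a\Phi'v+k\eta\ge0.$$

Next we show that $u=-kv$ satisfies (6) and (7). In (7) it leaves the slack $u_j+kv_j+k\Phi'v^2+a\Phi'v+ka\Phi\ge0$. In (6) it leaves $H=Y+k\Phi v$. If $\Phi\equiv\varphi$, then $H=v_j+kb+(k\varphi-1)v\ge0$. If $\Phi=cx$, then $H=\eta+kb\ge0$ at entry, and
$$\dot H=(u_j+kv_j)-(u+kv)-2cvu .$$
Where $H<0$, (6) forces $u<-kv$, so $\dot H>0$. Hence $H\ge0$ throughout. It follows that $u\ge-kv$, so $v$ stays positive. Also $v\le V$, because $u\le\kappa(v)$.

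Suppose that $n$ never exits. Eventually its only leader is $n-1$, which has constant positive speed. Then $\kappa$ and both bounds exceed a positive constant whenever $v$ is small enough. Thus $\liminf v>0$, a contradiction. ∎

The closed loop is locally Lipschitz in the state, except for a switch entering with $Y=0$. In that case a solution is obtained by slightly reducing $\delta$ in $b$ and passing to the limit with the Arzelà–Ascoli theorem. Theorems 2–4 hold for every solution.

## IV. Throughput Collapse

We say that $n$ is *tight* on an interval if $b=0$ there for its first leader. If no interval is named, we mean its whole stay in the CZ. While a second leader is present, $x_p\ge x_{n-2}$. Adding the first-leader inequalities of $n-1$ and $n$ then bounds the second-leader barrier:
$$b^{(p)}\ge\delta+\Phi_{n-1}(x_{n-1})v_{n-1}-\varphi v_n. \tag{9}$$

The mechanism is visible in an explicit solution.

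**Theorem 1.** Let Assumptions 1–3 hold, except that CAV 0 has a prescribed constant speed $w_0\in(0,V]$. Let all later CAVs be queued, and set $w_n=G_n(w_{n-1})$. Suppose that $n-1$ and $n$ are both switches only when $\varphi w_n\le\delta$. Then $v_n\equiv w_n$ is a closed-loop solution. It is also a solution for the OCBF cost of [1], with each reference continued at constant speed after its planned exit time.

**Proof:** Let each CAV enter when its first barrier vanishes. At constant speeds, $\dot b=w_{n-1}-w_n-c_nw_n^2=0$, so (6) reads $u\le0$ after entry. Also $\eta=a\Phi_n$, so $u=0$ satisfies (7).

For a second leader, $v_p\ge v_n$, and (9) gives $b^{(p)}\ge0$. Thus the entry conditions hold and $u=0$ satisfies its constraints. The feasible set is $[-a,0]$, and $\kappa\ge0$ selects $u=0$.

After its relaxation variable is eliminated, the OCBF cost is
$$\beta\big[2(v-v_{\rm ref})u+\epsilon(v-v_{\rm ref})^2\big]_+^2+\tfrac12(u-u_{\rm ref})^2,$$
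where $(v_{\rm ref},u_{\rm ref})=(x^*/x)(v^*,u^*)$. The unconstrained optimal trajectory has $u^*\ge0$ [2, Lemma 4]. Along our solution, therefore, $v_{\rm ref}\ge v$ and $u_{\rm ref}\ge0$. The cost is decreasing on $[-a,0]$, and again $u=0$. ∎

Each switch therefore lowers the speed from $w$ to $G(w)$, and no later CAV has room to regain it. We now show that random traffic reaches such a regime from any state. A tight CAV satisfies, after entry,
$$\Phi_nu=v_{n-1}-v-c_nv^2,\qquad \eta=\Phi_n(u+a), \tag{10}$$
$$\Phi_n\dot u=u_{n-1}-(1+3c_nv)u. \tag{11}$$

**Lemma 2.** Let $n$ enter at the matched speed and be tight on $[t_n^0,s]$. On this interval, $G_n(m_{n-1})\le v\le G_n(M_{n-1})$. If $u_{n-1}\in[\omega_1,\omega_2]$ there, with $\omega_1\le0\le\omega_2$, then also $u\in[\omega_1,\omega_2]$.

**Proof:** The speed starts in the stated interval, and by (10) it cannot leave it. By (11),
$$\frac{d}{dt}\big[\Phi_n(u-\omega_2)\big]=u_{n-1}-(1+2c_nv)u-c_nv\omega_2,$$
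which is negative where $u>\omega_2$. By (10) and matching, $\Phi_nu\to0$ at entry, so the bracket starts nonpositive. Hence $u\le\omega_2$. The lower bound is symmetric. ∎

### A. Rear-end Safety Constraint

A run of CAVs from one road damps any disturbance at a uniform rate.

**Lemma 3.** Under Assumptions 1–3, a queued CAV that is not a switch is tight. If $i+1,\dots,i+j$ are all such CAVs, then $|u_{i+j}|\le C\rho^j$, where $C$ and $\rho<1$ depend only on the parameters.

**Proof:** At the matched speed, $b<0$ until after $x_{n-1}=\delta$, so $n$ enters with $b=0$. Consider the solution of $\varphi\dot v=v_{n-1}-v$ from this state. It is tight, and
$$\binom{v}{u}(t)=e^{-(t-t_n^0)/\varphi}\binom{v(t_n^0)}{0}+\frac1\varphi\int_{t_n^0}^te^{-(t-s)/\varphi}\binom{v_{n-1}}{u_{n-1}}(s)\,ds .$$
This is an average of points in the convex set $\{0\le v\le V,\ -a\le u\le\kappa(v)\}$, so it lies in that set. The slack in (7) is $(u_{n-1}+a)+(k\varphi-1)(u+a)\ge0$. Hence (6) is the smallest bound, and this is the unique closed-loop solution.

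For small $\mu>0$,
$$\rho:=\max_{0\le v\le V}\frac{e^{-\mu(\varphi v+\delta)}}{1-\mu\varphi v}=1-\mu\delta+O(\mu^2)<1 .$$
Let $\bar u=\max\{a,u_{\max}\}$ and $\psi_j=\bar u\rho^je^{\mu(L-x_{i+j})}$. Then $|u_i|\le\psi_0$, since $u_i=0$ beyond the MP. While $i+j$ is in the CZ, tightness gives
$$\psi_{j-1}=\rho^{-1}e^{-\mu(\varphi v_{i+j}+\delta)}\psi_j\le(1-\mu\varphi v_{i+j})\psi_j=\varphi\dot\psi_j+\psi_j .$$
Comparison with (11), starting from zero acceleration, gives $|u_{i+j}|\le\psi_j$ by induction. Take $C=\bar ue^{\mu L}$. ∎

### B. Safe Merging Constraint

A switch needs more care, since (6) degenerates at entry and three other constraints could become active. Let $J=\lfloor L/\delta\rfloor+1$. Given $\varepsilon>0$, call a CAV *calm* if it is tight and $|u|\le\varepsilon$ at all times after entry.

**Lemma 4.** Under Assumptions 1–3, there is $\varepsilon\in(0,a)$, depending only on the parameters and $\kappa$, with the following property. Let $n$ be a queued switch whose $J$ predecessors are calm. If $n-1$ is not a switch, or if $\varphi M_{n-1}\le\delta/2$, then $n$ is calm.

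**Proof:** By Lemma 2, $|u|\le\varepsilon$ and $v\le G(V)$ for as long as $n$ is tight. Steps 1 and 2 concern such an interval. Step 1 also applies to the matched entry state at the instant when $x_{n-1}=\delta$.

*Step 1: the second leader and the nominal law.* While $p$ is present, CAVs $p+1,\dots,n$ are in the CZ at spacings of at least $\delta$, so $n-p\le J$. By (10), $v_{j-1}-v_j\ge-\varphi\varepsilon$ for $p<j\le n$. Hence $v_p-v\ge-J\varphi\varepsilon$.

If $n-1$ is not a switch, (9) gives $b^{(p)}\ge\delta-\varphi^2\varepsilon$. Otherwise it gives $b^{(p)}\ge\delta-\varphi M_{n-1}$. For small $\varepsilon$, in both cases,
$$b^{(p)}\ge\delta/2,\qquad \eta^{(p)}\ge\varphi(a-J\varepsilon)>0 .$$
Thus $n$ enters when $x_{n-1}=\delta$, with $b=\eta=0$ for its first leader. The two bounds on $u$ from $p$, and $\kappa(v)$, are respectively at least
$$\frac{k\delta}{2\varphi}-J\varepsilon,\qquad k\varphi(a-J\varepsilon)-\varepsilon,\qquad \kappa(0)\Big(1-\frac{G(V)}V\Big).$$
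Choose $\varepsilon$ so that all three exceed $2\varepsilon$.

*Step 2: constraint (7) for the first leader.* Put $g=u_{n-1}-(1+3cv)u$. By (10), the slack in (7) equals
$$g+c(v+kx)(u+a). \tag{12}$$
We claim that $|g|\le Dcx$, where $D=(2+3cV)\varepsilon/(c\delta)+3c\varepsilon^2$. This is immediate for $x\ge\delta$.

For $x\le\delta$, the leader lies in $[\delta,2\delta+\varphi V]$, inside the CZ. Its own equation (11) gives $|\dot u_{n-1}|\le(2+3cV)\varepsilon/(c\delta)$. Since
$$\dot g=\dot u_{n-1}-3cu^2-\frac{(1+3cv)g}{cx},$$
wherever $g>Dcx$ we have
$$\frac{d}{dt}\big[x(g-Dcx)\big]\le vg+Dx-\frac{(1+3cv)g}{c}<0 .$$
The bracket tends to zero at entry, so $g\le Dcx$. The same argument applies to $-g$, proving the claim. If $\varepsilon$ is so small that $D<k(a-\varepsilon)$, then (12) is positive.

*Step 3: tightness just after entry.* At entry, $v>0$ and $u_{n-1}>-a$, so
$$\frac{u_{n-1}}{1+3cv}<\min\Big\{\frac{u_{n-1}+acv}{1+2cv},\,2\varepsilon\Big\}.$$
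Choose a constant $\xi$ strictly between the two sides. For a short time, $u_{n-1}<(1+3cv)\xi$, while $\kappa$ and all bounds other than the first-leader bound (6) exceed $\xi$.

Put $E=Y-cx\xi$, which vanishes at entry. Where $E>0$, the bound (6) also exceeds $\xi$, so $u\ge\xi$. There $\dot b=Y-kb-cxu\le E$, and
$$\dot E=u_{n-1}-(1+2cv)u+k\dot b-cv\xi\le kE .$$
Gronwall's inequality gives $E\le0$. Thus (6) is the smallest bound, so $\dot b=-kb$ and $b=0$ on this interval.

*Step 4: continuation.* Suppose that the maximal interval of tightness ends at $s<t_n^m$. By Steps 1 and 2, the bound (6) at $s$ is strictly below $\kappa$ and every other bound. This holds for both one-sided values of the leaders' accelerations. Indeed, Step 1 uses only $|u_p|\le\varepsilon$, and $u_{n-1}$ can jump only when $x>\delta$. Hence (6) stays active after $s$, and $b$ stays zero, a contradiction. ∎

### C. Poisson Arrivals

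**Theorem 2.** Let Assumptions 1–3 hold. Let the arrivals on the two roads be independent Poisson processes with rates $\lambda_1,\lambda_2>0$, and put $\theta=2\lambda_1\lambda_2/(\lambda_1+\lambda_2)^2$. Then, almost surely,
$$m_n\sim M_n\sim\frac{L}{\theta\varphi\,n},\qquad N(t)\sim\sqrt{\frac{2Lt}{\theta\varphi\delta}} . \tag{13}$$
In particular, the throughput is zero and the waiting line grows linearly.

**Proof:** Choose $K\ge J$ with $C\rho^{K-J}\le\varepsilon$, and $Q$ with $\varphi G^Q(V)\le\delta/2$. For a fixed $i$, let $S_n$ count the switches among $i+1,\dots,n$. Let $\mathcal E_i$ be the event that:

(a) CAVs $i+1,\dots,i+K$ are not switches, and the next $2Q$ CAVs are alternately a switch and a non-switch;

(b) $A_{n+1}-A_n\le\delta/G^{S_n}(V)$ for all $n\ge i$.

Condition (a) has positive probability, and $S_n/n\to\theta$ almost surely. Given the roads, (b) has probability
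$$\prod_{n\ge i}\Big(1-e^{-(\lambda_1+\lambda_2)\delta/G^{S_n}(V)}\Big).$$
This is positive, because by (8) the exponents grow linearly in magnitude. The events $\mathcal E_i$ are shifts of one event in the i.i.d. sequence of roads and interarrival times. By the ergodic theorem, some $\mathcal E_i$ occurs almost surely.

Fix such an $i$. We show by induction that every $n>i$ is queued and tight, is calm if $n>i+K-J$, and satisfies
$$G^{S_n}(m_i)\le v_n\le G^{S_n}(V). \tag{14}$$
Note that (14) holds for $n=i$. If it holds for $n-1$, that CAV needs a time of at least $\delta/G^{S_{n-1}}(V)$ after its arrival to reach $x=\delta$. By (b), $n$ is therefore queued.

If $n$ is not a switch, it is tight by Lemma 3. The required calmness follows from Lemma 3 when $n\le i+K$, and from Lemma 2 afterwards.

If $n$ is a switch, then $n>i+K$, so its $J$ predecessors are calm. Each of the first $Q$ switches follows a non-switch, and each later one has $\varphi M_{n-1}\le\delta/2$. Thus Lemma 4 applies. In both cases Lemma 2 gives (14), which completes the induction.

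Since $m_i>0$ by Lemma 1, (8) and (14) give the first part of (13). Tightness at the MP gives
$$t_n^m-t_{n-1}^m=\frac{\varphi w_n+\delta}{w_{n-1}}\sim\delta c\theta n .$$
Hence $t_n^m\sim\delta c\theta n^2/2$, which is the second part. ∎

The rates in (13) do not depend on the gain, the acceleration bounds or the total arrival rate. They also show that every positive minimum speed is eventually violated. For the general OCBF cost we obtain less: if CAV 0 has constant speed, Theorem 1 gives a collapsing solution on the positive-probability event $\mathcal E_0$.

A slowdown occurs even without exact tightness. Keep Assumption 1, and suppose that (6) holds, that entry speeds are at most matched, and that $b\le B$ for all first leaders. The argument of Lemma 2 gives $M_n\le G_n(M_{n-1}+kB)$. If every $r$ consecutive CAVs include a switch, iterating $M\mapsto G(M+rkB)$ yields
$$\limsup M_n\le\sqrt{rkB/c}+rkB .$$

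### D. Acceleration after the Merging Point

We now replace Assumption 1 by the following.

**Assumption 4.** Each CAV accelerates at rate $\gamma>0$ over a distance $\varphi V+\delta$ after the MP, and then holds its speed.

**Theorem 3.** Let Assumptions 2–4 hold, except that CAV 0 crosses the CZ at a constant speed $0<w_0\le\bar w:=\min\{V/2,\delta/(4\varphi)\}$. Let every later CAV be a queued switch. Then, as $\gamma\to0$, both $\liminf w_n$ and $\limsup w_n$ equal
$$(1+o(1))\,(\gamma\delta L/\varphi)^{1/3}.$$

**Proof:** Define
$$P_\omega(w)=(w+cw^2+\varphi\omega)^2-w^2-2\gamma(\varphi w+\delta).$$
For small $\gamma$, both $P_0$ and $P_\gamma$ are negative at zero. On $[0,\infty)$, $P_0$ is convex and $P_\gamma$ is increasing. Each has one positive root, denoted $W_0$ and $W_\gamma$. The substitution $w=\gamma^{1/3}y$ shows that both roots are asymptotic to $(\gamma\delta/c)^{1/3}$.

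Take $\gamma\le\varepsilon$ so small that $W_0\le\bar w$ and $2\gamma(\varphi V+\delta)\le3\bar w^2$. We show by induction that each $n\ge1$ is calm, with $0\le u_n\le\gamma$ and $w_n\le\bar w$.

The induction hypothesis gives $M_{n-1}\le2\bar w\le\min\{V,\delta/(2\varphi)\}$. The proofs of Lemmas 1, 2 and 4 remain valid for leaders that accelerate at rate $\gamma\le\varepsilon$ on this stretch. CAV 0 can serve as a calm predecessor, since its acceleration vanishes in the CZ. Hence $n$ is calm, and $0\le u_n\le\gamma$ by Lemma 2.

At time $t_n^m$, the squared speed of $n-1$ is $w_{n-1}^2+2\gamma(\varphi w_n+\delta)$. So (10) gives
$$P_0(w_n)\le w_{n-1}^2-w_n^2\le P_\gamma(w_n). \tag{15}$$
In particular $w_n\le\max\{w_{n-1},W_0\}\le\bar w$, which completes the induction.

If $w_n\ge W>W_0$, iterating (15) backward gives $w_0^2\ge nP_0(W)$. If $w_n\le W<W_\gamma$, it gives $w_0^2\le W^2+nP_\gamma(W)$. Both are impossible for large $n$, so all limit points of $w_n$ lie in $[W_\gamma,W_0]$. ∎

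This is the cube-root scaling of the stationary continuum theory [11], [12], obtained here for the microscopic closed loop with all its constraints.

## V. A Speed-Restoring Barrier

The feasibility argument of [1] rests on $\dot\eta\ge0$ when both CAVs brake fully. For a barrier $x_j-x-\Phi(x)v-\Delta(x)$ with affine $\Phi$ and $\Delta$, this derivative is $a(3\Phi'v+\Delta')$. If it is nonnegative on $[0,V]$, then so is $\Phi'v+\Delta'$. A coasting follower with $\dot b=0$ has $v_j=v(1+\Phi'v+\Delta')$, so it is never faster than its leader. Within this class, the sign condition that gives feasibility prevents matched speeds from recovering.

We therefore use the stopping point $x+v^2/(2a)$, which is constant under full braking. Stopping distances are standard in CBFs for cruise control [14]. Here they serve to make the required gap shrink along the road. Let $n-1$ be the only leader of $n$, whatever their roads, and define
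$$b_\sigma=x_{n-1}-x-\varphi v-\delta-\sigma\Big(L-x+\frac{V^2-v^2}{2a}\Big).$$
Under full braking, $\dot b_\sigma$ equals $\eta=v_{n-1}-v+a\varphi$, the rear-end feasibility function of [1]. Constraints (6) and (7) are replaced by
$$(\varphi-\sigma v/a)u\le v_{n-1}-(1-\sigma)v+kb_\sigma,\qquad u\le u_{n-1}+k\eta . \tag{16}$$
The matched speed becomes $\min\{V,v_{n-1}/(1-\sigma)\}$.

**Theorem 4.** Let $0<\sigma<1$ and $k(\varphi-\sigma V/a)\ge1$. Let Assumptions 1 and 2 hold with the constraints (16), except that CAV 0 follows any trajectory obeying (1) with $m_0>0$. Let each later CAV enter at the new matched speed, at the first time $t\ge A_n$ when $b_\sigma\ge0$. Then:

(i) every QP is feasible and (1)–(3) hold;

(ii) $v_n\ge\min\{V,\,m_0(1-\sigma)^{-n}\}$;

(iii) if $A_n/n\to1/\lambda$, the throughput is $\min\{\lambda,1/h_\sigma\}$, where $h_\sigma=\varphi+(\delta+\sigma L)/V$.

**Proof:** At entry, $\eta\ge a\varphi-\sigma V>0$. Constraints (16) preserve $b_\sigma,\eta\ge0$, and $u=-a$ then satisfies both. In the CZ, $b_\sigma\ge0$ implies $x_{n-1}-x\ge\varphi v+\delta$, which gives (2) and (3).

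Let $m=\min\{V,m_{n-1}/(1-\sigma)\}$. The entry speed is at least $m$. Whenever $v\le m$, we have $v_{n-1}\ge(1-\sigma)v$, so the first bound in (16) is nonnegative. The second is at least $-a+k(a\varphi-\sigma V)\ge0$. Since $\kappa\ge0$, the speed cannot fall below $m$. Induction proves (i) and (ii).

By (ii), all but finitely many CAVs travel at speed $V$. From then on,
$$t_n^0=\max\{A_n,\ t_{n-1}^0+h_\sigma\}.$$
This is a single-server queue with constant service time. Hence $t_n^0/n\to\max\{1/\lambda,h_\sigma\}$, which proves (iii). ∎

If $k\varphi>1$, every small $\sigma$ is allowed, and $1/h_\sigma\to\lambda^*$ as $\sigma\to0$. So every arrival rate below the capacity (4) can be sustained. The price is a larger entry gap: CAVs from different roads can no longer enter almost side by side.

## VI. Numerical Results

The values below come from the explicit formulas, with $L=400$ m, $\varphi=1.8$ s, $\delta=5$ m and $V=30$ m/s. Let queued CAVs come two at a time from each road, behind a CAV at full speed. Theorem 1 gives the following speeds $w$ and flows $1/(\varphi+\delta/w)$.

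| Switches | 0 | 5 | 10 | 25 | 50 | 100 |
|---|---|---|---|---|---|---|
| Speed (m/s) | 30.0 | 18.6 | 13.4 | 7.2 | 4.0 | 2.1 |
| Flow (veh/h) | 1830 | 1740 | 1660 | 1440 | 1180 | 870 |

Twenty CAVs suffice to cut the speed by more than half, without any braking in the CZ.

With $a=2$ m/s², $k=1$ s⁻¹ and $\sigma=0.01$, Theorem 4 gives $h_\sigma=2.1$ s, a flow of about 94% of capacity. After a CAV at 15 m/s, full speed returns within 69 CAVs.

## VII. Conclusion

Under Assumptions 1–3, the feasibility guaranteed merge has zero throughput for Poisson traffic with any positive rates on both roads, although every CAV crosses safely. The loss comes from the growing headway in the merging CBF. A barrier based on the stopping point avoids it and keeps the feasibility guarantee.

Theorem 2 does not estimate when the collapse begins, and in light traffic the triggering event is very rare. It also does not cover sampled control, a fixed admission margin or downstream acceleration. These cases remain open, as does the design of a speed-restoring barrier that allows small entry gaps.
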